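\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\def\de{\delta}
\def\e{\epsilon}
\def\vp{\varphi}
\def\osc{\mathop{\rm osc}\nolimits}

\title{Optimal line search for convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a univariate convex function from function values alone. Fibonacci search needs about $1.44\log_2(1/\e)$ evaluations to reach relative accuracy $\e$. We prove that the optimal number is $\log_2(1/\e)+O(1)$, which is also the optimal number when derivatives are available. Accuracy is measured relative to the difference between the median and the minimum of the function. No smoothness is assumed, and the evaluations may have errors proportional to the required accuracy. For convex Lipschitz functions we give an explicit algorithm whose error after $n$ evaluations is $O(2.02^{-n})$. This is exponentially smaller than the bound for bisection.
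\end{abstract}

\section{Introduction}

Minimizing a convex function of one variable, known as {\it line search}, is a basic step in many optimization algorithms. DeVore and Temlyakov \cite{DT} need it in the relaxation step of their greedy algorithms on Banach spaces, where derivatives are not available and function values may be inexact. We use their model. A continuous convex function $f$ on $[0,1]$, with minimum $f^*$, is queried at adaptively chosen points. A query at $x$ returns a number $y(x)$ with
$$
|y(x)-f(x)|\le\de,
$$
where $\de\ge0$ is known. The algorithm then names a point $\hat x$, and its {\it error} is $f(\hat x)-f^*$.

Let $F$ be the class of convex functions on $[0,1]$ with Lipschitz constant $1$. Section 4 of \cite{DT} shows that, for $f\in F$, the error $2^{-m}+(4m+1)\de$ is attained with $2m+3$ evaluations. For $\de=0$ there are two classical benchmarks. Fibonacci search \cite{K} has error $O(\phi^{-n})$ after $n$ evaluations, where $\phi=(1+\sqrt5)/2$. Bisection has error $O(2^{-n})$, but it uses derivatives (see \cite{NY}). Kiefer \cite{K} proved that Fibonacci search is optimal for locating the minimum of a unimodal function. Thus, for unimodal functions, the absence of derivatives costs $44\%$ more queries.

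The question of this paper is what replaces Kiefer's theorem for convex functions, when the error is measured by the value of the function. We want an answer which, like Kiefer's, involves no smoothness class. We therefore measure the error against
\begin{equation}\label{V}
V(f):=\min_{|I|=1/2}\ \max_{x\in I}f(x)-f^*,
\end{equation}
where $I$ runs over the closed subintervals of $[0,1]$. This is the median of $f$ minus its minimum. It does not exceed the oscillation of $f$, and it is at most $1/2$ on $F$. Fibonacci search and bisection have errors $O(\phi^{-n}V(f))$ and $O(2^{-n}V(f))$ for every convex $f$. Our main result says that function values suffice for the second bound, and that this bound is optimal.

\begin{theorem}\label{T1} Let $n\ge0$ be an integer.

\noindent
{\rm (i)} There is a deterministic algorithm which makes at most $n+47$ evaluations and, for every continuous convex $f$ on $[0,1]$, finds a point $\hat x$ with
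\begin{equation}\label{main}
f(\hat x)-f^*\le 2^{-n}V(f)+60\de.
\end{equation}
The algorithm does not need to know $V(f)$.

\noindent
{\rm (ii)} Let $\de\le1$. Every algorithm which makes at most $n$ evaluations, deterministic or randomized, has worst case expected error at least $\max\{2^{-n-5},\de\}$ on the convex functions with $V(f)\le1$. The bound $2^{-n-5}$ remains valid if each query returns the exact value and the exact right derivative.
\end{theorem}

Hence the number of evaluations needed for accuracy $\e$ on this class is
$$
\log_2(1/\e)+O(1),\qquad\mbox{uniformly for }\ 0\le\de\le\e/120.
$$
In descent methods one usually searches along a ray and asks for all but a fraction $\e$ of the possible decrease. The theorem gives the leading term for that problem as well.

\begin{cor}\label{C1}
Let $f$ be continuous and convex on $[0,\infty)$, with smallest minimizer $x^*>0$ and minimum $f^*$. For $0<\e<1$, a point with $f(\hat x)-f^*\le\e\,(f(0)-f^*)$ can be found with
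$$
\log_2(1/\e)+O\big(\log(2+|\log x^*|)\big)
$$
exact evaluations. At least $\log_2(1/\e)-5$ queries are necessary in the worst case, even if right derivatives are supplied and it is known that $x^*\in[1/2,1]$.
\end{cor}

The proof of Theorem \ref{T1} requires an algorithm for the class $F$ that is {\it strictly} faster than bisection. It is provided by the following theorem.

\begin{theorem}\label{T2} Let $n\ge2$.

\noindent
{\rm (i)} For every $f\in F$, the algorithm CS($\de$) of \S\ref{S:lip} finds, with at most $n$ evaluations, a point $\hat x$ with
\begin{equation}\label{lip}
f(\hat x)-f^*\le\tfrac12\,(2.02)^{2-n}+17\de.
\end{equation}

\noindent
{\rm (ii)} Every deterministic algorithm which makes $n$ exact evaluations has error at least $\frac12(3.5)^{-n-2}$ for some $f\in F$.
\end{theorem}

The constants in Theorem \ref{T1} have not been optimized, and that theorem is of asymptotic interest. In contrast, for $\de=0$ the bound (\ref{lip}) is below the usual guarantee for Fibonacci search as soon as $n\ge4$. We do not determine the best base for the smaller class $F$. Theorem \ref{T2} only places it between $2.02$ and $3.5$.

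Using secant lines to narrow a convex search is an old idea. Minimax search was studied by Gross and Johnson \cite{GJ} for zeros of convex functions and by Chernous'ko \cite{C} for their minima, with the length of the final interval as the error. Den Boef and den Hertog \cite{BH} and Orseau and Hutter \cite{OH} designed line searches based on the triangles of uncertainty that we use below. These methods are fast in experiments, but their worst case guarantees do not improve on the base $\phi$. For example, the derivative free method of \cite{OH} is shown to halve the interval of uncertainty with every second evaluation. We also recall work of Sonnevend from the 1980s on accelerating Fibonacci search for convex functions, which we have not been able to consult. A line search for inexact values is analyzed in \cite{BCCP}. We know of no earlier derivative free algorithm that attains the base $2$.

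Two further ingredients are borrowed. The product of a width and a range of slopes is the usual measure of uncertainty in sandwich approximation of convex functions (see \cite{R}), and the order in which we treat two adjacent regions is that of golden section search. What is new is the size function (\ref{size}), the splitting inequality which it satisfies, and the passage from $F$ to general convex functions.

We prove the splitting inequality in \S\ref{S:split} and use it in \S\ref{S:lip} to obtain (\ref{lip}). General convex functions are treated in \S\ref{S:gen}, and the lower bounds in \S\ref{S:low}.

\section{Analysis of one evaluation}\label{S:split}

A {\it cell} is a quadruple $T=(A,B,w,d)$ with $A,B,w>0$ and $d\ge0$. It describes a convex function $\vp$ on $[0,w+d]$ about which we know that
$$
\vp(0)=0,\qquad \vp(w+d)=Bd,\qquad \vp(t)\ge\max\{-At,\,-B(w-t)\}.
$$
Such a function can be negative only on $(0,w)$. We define the {\it size} of $T$ by
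\begin{equation}\label{size}
|T|:=Aw+B\min_{1\le i\le3}(\alpha_iw+\beta_id),
\end{equation}
where
$$
(\alpha_1,\beta_1):=(1,1),\qquad(\alpha_2,\beta_2):=(3/2,1/3),\qquad(\alpha_3,\beta_3):=(21/10,0).
$$
The size controls how negative $\vp$ can be, because
\begin{equation}\label{gap}
\min\{At,B(w-t)\}\le\frac{ABw}{A+B}\le\frac{(A+B)w}4\le\frac{|T|}4 .
\end{equation}

Suppose that we learn the value $v=\vp(x)$ at a point $0<x<w$. We call $v$ {\it admissible} if
\begin{equation}\label{adm}
-H\le v\le\frac{Bdx}{w+d},\qquad H:=\min\{Ax,B(w-x)\}.
\end{equation}
The chord from $x$ to $w+d$ then has slope
$$
s:=\frac{Bd-v}{w+d-x}\in[0,B].
$$
If $v\ge0$, the remaining uncertainty is described by the cell
\begin{equation}\label{up}
T':=(A,\ s,\ x-v/s,\ v/s).
\end{equation}
If $v=-h<0$, then $x$ becomes the new origin and there are two cells,
\begin{equation}\label{down}
T':=(s,\ A,\ x-h/A,\ h/A),\qquad T'':=(h/x,\ B,\ w-x-h/B,\ d+h/B).
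\end{equation}
Here $T'$ points back towards $0$ and $T''$ points forward. All entries are nonnegative by (\ref{adm}). A cell whose third entry vanishes is omitted, and so is the cell (\ref{up}) when $s=0$. Omitted cells have size $0$.

We now choose $x$. Rescaling the argument of $\vp$ leaves the size unchanged, and multiplying $\vp$ by a positive constant multiplies the size by that constant. Both operations commute with (\ref{up}) and (\ref{down}). We use them to arrange that
\begin{equation}\label{norm}
B=1,\qquad |T|=K:=(2.02)^2=4.0804 .
\end{equation}
Under this normalization, put
$$
D:=\max_{0\le\theta\le1}(d+\theta)(1-\theta)=
\begin{cases}(1+d)^2/4,&d\le1,\\ d,&d\ge1,\end{cases}
\qquad\quad
\sigma(x):=\min\Big\{1,\frac D{w+d-x}\Big\}.
$$
The {\it splitting point} of $T$ is the largest $x\in(0,3w/4]$ for which
\begin{equation}\label{x}
x\,(A+\sigma(x))\le1 .
\end{equation}
For a general cell it is obtained by undoing the normalization.

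\begin{lemma}\label{L1}
The splitting point of any cell $T$ satisfies $w/K\le x\le3w/4$. For every admissible value at this point,
$$
|T'|\le |T|/K,\qquad |T''|\le2|T|/K .
$$
\end{lemma}

An interval that is cut into parts of lengths at most $1$ and $2$ has length at most $3$. The lemma replaces $3$ by a number larger than $4$, and this is where convexity is exploited. For the proof we need an elementary estimate. Define
$$
\Omega(r):=(\sqrt{K-r}-1)^2=K-r+1-2\sqrt{K-r},\qquad 0\le r\le K-1.
$$
This function is convex and decreasing, and
\begin{equation}\label{Om}
\Omega(0)=1.0404,\quad\Omega(\tfrac12)<0.797,\quad\Omega(1)<0.571,\quad\Omega(\tfrac32)<0.368,\quad\Omega(K-1)=0.
\end{equation}

\begin{lemma}\label{L2}
Let $i\in\{1,2,3\}$ and $j:=\min\{i+1,3\}$, and let $d\ge0$ satisfy $\beta_id\le K-1$. Put
$$
z_0:=\frac{2-\beta_jd}{\alpha_j},\qquad \psi(z):=\alpha_iz-\frac{Dz}{z+d},\quad z>0.
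$$
Then $0<z_0\le2$ and $\psi(z_0)>\Omega(\beta_id)$.
\end{lemma}

{\bf Proof:} The bounds on $z_0$ are clear. Since $\Omega$ is convex, an affine function of $d$ exceeds $\Omega(\beta_id)$ on an interval if it does so at both end points. We shall use (\ref{Om}) and the inequalities
\begin{equation}\label{hm}
\frac{zd}{z+d}\le\frac{z+d}4,\qquad \frac{zd}{z+d}\le\frac{4z+d}9,
\end{equation}
which are equivalent to $(z-d)^2\ge0$ and $(2z-d)^2\ge0$.

\noindent
{\bf Case 1: $i=1$.} Here $z_0=(12-2d)/9$. For $d\le1$ we have
$$
\frac{Dz_0}{z_0+d}=\frac{(1+d)^2(6-d)}{2(12+7d)}\le0.268\,(1+d).
$$
Indeed, this amounts to $d^2-1.248d+0.432\ge0$, and the discriminant is negative. For $d\ge1$ we have $D=d$ and we use (\ref{hm}). This gives the following lower bounds for $\psi(z_0)$.
$$
\begin{array}{c|c|c}
\mbox{range of }d&\mbox{lower bound}&\mbox{values at the end points are at least}\\ \hline
{[0,1]}&(12-2d)/9-0.268(1+d)&1.065,\quad0.575\\
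{[1,3/2]}&1-5d/12&0.583,\quad0.375\\
{[3/2,K-1]}&(60-19d)/81&0.388,\quad0.018
\end{array}
$$
By (\ref{Om}), each of these values exceeds the corresponding value of $\Omega(d)$.

\noindent
{\bf Case 2: $i=2$.} Here $z_0=20/21$. We have $Dz_0/(z_0+d)\le(1+d)/4$ for all $d$. For $d\le1$ this follows from $z_0+d\ge z_0(1+d)$, and for $d\ge1$ from the first inequality in (\ref{hm}). Together with the second inequality in (\ref{hm}), this gives the following lower bounds.
$$
\begin{array}{c|c|c}
\mbox{range of }d&\mbox{lower bound}&\mbox{values at the end points are at least}\\ \hline
{[0,3/2]}&10/7-(1+d)/4&1.178,\quad0.803\\
{[3/2,9/2]}&1-d/9&0.833,\quad0.5
\end{array}
$$
These values exceed those of $\Omega(d/3)$. For $d\ge9/2$ we have $\psi(z_0)\ge z_0/2>0.368>\Omega(d/3)$.

\noindent
{\bf Case 3: $i=3$.} Again $z_0=20/21$. Since $D\le d+1/4\le d+z_0$, we have $\psi(z_0)\ge1.1z_0=22/21>\Omega(0)$. \hfill$\Box$

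\vskip .1in\noindent
{\bf Proof of Lemma \ref{L1}:} We assume (\ref{norm}) and show that $|T'|\le1$ and $|T''|\le2$.

We estimate $|T'|$ by the term $i=1$ in (\ref{size}). If $v\ge0$, then $s\le\sigma(x)$ because $d\le D$. Hence $|T'|\le x(A+s)\le1$ by (\ref{x}). If $v=-h<0$, put $\theta:=h/(Ax)\in(0,1]$. Since $Ax\le1$, we have $h\le\theta$, and therefore
$$
s(1-\theta)\le\min\Big\{1,\frac{(d+\theta)(1-\theta)}{w+d-x}\Big\}\le\sigma(x).
$$
Thus $|T'|\le sx(1-\theta)+Ax\le1$.

We turn to $T''$. Let the minimum in (\ref{size}) for $T$ be attained at $i$, and let $j:=\min\{i+1,3\}$. Put
$$
z:=w-x,\qquad\rho:=z/x,\qquad\gamma:=\frac{(\rho-7/6)_+^2}{1+\rho}.
$$
We use the term $j$ in the size of $T''$. Since $\alpha_j-\beta_j\ge7/6$,
$$
|T''|\le\frac hx(z-h)+\alpha_j(z-h)+\beta_j(d+h)\le\alpha_jz+\beta_jd+h\Big(\rho-\frac76\Big)-\frac{h^2}x .
$$
The sum of the last two terms is at most $\frac x4(\rho-7/6)_+^2=\frac{1+\rho}{4\rho}z\gamma$. As $\gamma=0$ unless $\rho>1$, we obtain
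\begin{equation}\label{T2b}
|T''|\le\alpha_jz+\beta_jd+z\gamma/2 .
\end{equation}

Suppose first that $x=3w/4$. Then $\gamma=0$ and $z=w/4$. From $\alpha_j\le3\alpha_i/2$ and $\beta_j\le\beta_i/3$ we get $|T''|\le\frac38(\alpha_iw+\beta_id)\le\frac38K<2$.

Otherwise there is equality in (\ref{x}), that is, $A=1/x-\sigma(x)$. Put $\omega:=(\alpha_i-\sigma(x))z$. In the notation of Lemma \ref{L2}, we have $\omega\ge\max\{0,\psi(z)\}$. The equation $|T|=K$ becomes
$$
K-\beta_id=\frac wx+(\alpha_i-\sigma(x))w=(1+\rho)\Big(1+\frac\omega\rho\Big).
$$
In particular, $w/x=1+\rho\le K$ and $\beta_id\le K-1$. We write $\tau:=\sqrt{K-\beta_id}$ and solve for $\omega$:
$$
\omega=\frac{\rho\tau^2}{1+\rho}-\rho=(\tau-1)^2-\frac{(1+\rho-\tau)^2}{1+\rho}.
$$
Since $\tau-1\le1.02<7/6$, the last fraction is at least $\gamma$. By Lemma \ref{L2},
\begin{equation}\label{key}
\psi(z)+\gamma\le\Omega(\beta_id)<\psi(z_0).
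\end{equation}
The function $\psi(t)/t$ is increasing and $\psi(z_0)>0$, so (\ref{key}) forces $z<z_0\le2$. The function $Dt/(t+d)$ is nondecreasing, so (\ref{key}) also gives
$$
\gamma<\psi(z_0)-\psi(z)\le\alpha_i(z_0-z)\le\alpha_j(z_0-z).
$$
Inserting these bounds into (\ref{T2b}), we arrive at $|T''|\le\alpha_jz_0+\beta_jd=2$. \hfill$\Box$

\section{Approximate line search for Lipschitz functions}\label{S:lip}

The algorithm of this section keeps a {\it center} $P\in[0,1]$, a {\it level} $Y$, and at most one cell on each side of $P$. A cell $(A,B,w,d)$ on the side $\pm$ is said to {\it cover} the points $P\pm t$, $0\le t\le w$. With this cell we associate the function
$$
\vp(t):=f(P\pm t)-Y,\qquad0\le t\le w+d.
$$

\vskip .1in\noindent
{\bf Cell Search with error $\de$ (CS($\de$)).} Evaluate $f$ at $0$ and $1$. After a reflection we may assume that $y(0)\le y(1)$. Put $P:=0$, $Y:=y(0)$ and $d:=\min\{1,y(1)-y(0)\}$. If $d<1$, place the cell $(1,1,1-d,d)$ to the right of $P$. As long as a cell remains and fewer than $n$ evaluations have been made, repeat the following steps.

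(1) Take a cell $T$ of largest size, with side $\pm$ and splitting point $x$. Put $v_0:=y(P\pm x)-Y$, and replace $v_0$ by $0$ if $-2\de\le v_0<0$. Let $v$ be the admissible value nearest to $v_0$.

(2) If $v\ge0$, replace $T$ by the cell (\ref{up}).

(3) If $v<0$, discard all cells, and replace $P$ by $P\pm x$ and $Y$ by $Y+v$. Place the cells $T'$ and $T''$ of (\ref{down}) on the sides $\mp$ and $\pm$, respectively.

\noindent The output is the last center.
\vskip .1in

The next lemma shows that the errors of the evaluations do not accumulate.

\begin{lemma}\label{L3}
Let $f\in F$. The following properties hold at the start of the CS($\de$) and after each iteration.

\noindent{\rm (a)} $f(P)\le Y+\de$, and $\vp(w+d)\le Bd+\de$ for each cell.

\noindent{\rm (b)} $\vp(t)\ge\max\{-At,-B(w-t)\}-16\de$ on $[0,w]$ for each cell.

\noindent{\rm (c)} $f\ge Y-16\de$ at every point which is not covered by a cell.

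\noindent{\rm (d)} If there are two cells, then $f(P)\ge Y-\de$.
\end{lemma}

{\bf Proof:} At the start, (a) and (d) are clear. The Lipschitz condition gives $f(t)-Y\ge\max\{-t,d-1+t\}-\de$ on $[0,1]$, which implies (b) and (c).

Consider one iteration, and let $\vp$ belong to the selected cell. We have $v_0-3\de\le\vp(x)\le v_0+\de$. By (a) and convexity, we also have $\vp(x)\le Bdx/(w+d)+\de$. Therefore $\vp(x)\le v+\de$. Together with the old property (a), this gives the new property (a), both in step (2) and in step (3).

If $v>-H$, then $v\le v_0$, and so $\vp(x)\ge v-3\de$. In this case we claim that
\begin{eqnarray}
\vp(t)&\ge&v-s(x-t)-16\de,\qquad0\le t\le x,\label{l1}\\
\vp(t)&\ge&vt/x-16\de,\qquad\qquad\quad\ \, x\le t\le w.\label{l2}
\end{eqnarray}
Indeed, convexity gives $\vp(t)\ge(1+\theta)\vp(x)-\theta\vp(u)$ whenever $t=x+\theta(x-u)$ with $\theta\ge0$. We take $u=w+d$ for (\ref{l1}) and $u=0$ for (\ref{l2}). By Lemma \ref{L1}, $\theta\le K-1$ in both cases. In view of (a), the loss is at most $(3+4\theta)\de<16\de$, which proves the claim.

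\noindent
{\bf Case 1: $v\ge0$.} Since $H>0$, both (\ref{l1}) and (\ref{l2}) hold. The new property (b) follows from the old one and (\ref{l1}). At the points which cease to be covered, the right side of (\ref{l1}) or (\ref{l2}) is at least $-16\de$. This gives (c). Property (d) is unaffected.

\noindent
{\bf Case 2: $v=-h<0$.} Now $v_0<-2\de$ is the observed value, and so $\vp(x)<-\de$. If there was a second cell, then $\vp(x)<\vp(0)$ by (d). Convexity then gives $f\ge f(P)\ge Y-\de$ on the points covered by that cell. The other points which cease to be covered have $t\le h/A$ or $t\ge w-h/B$. There $\vp(t)\ge-h-16\de$ by the old property (b). Since the level decreases by $h$, property (c) follows.

For the new property (b) we need, besides the old one, the inequality (\ref{l1}) for $T'$ and the inequality (\ref{l2}) for $T''$. If $h<H$, both have been proved. If $h=Ax$, then $T'$ is omitted and (\ref{l2}) is contained in the old property (b). If $h=B(w-x)$, then $T''$ is omitted, $s=B$, and (\ref{l1}) is contained in the old property (b).

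Finally, two cells are created only if $h<H$. Then $v=v_0$ is the observed value, and (d) holds. \hfill$\Box$

\vskip .1in\noindent
{\bf Proof of Theorem \ref{T2} (i):} Put $\Lambda:=2.02$. Let $S_1\ge S_2$ be the sizes of the current cells, a missing cell having size $0$, and put $S:=\max\{S_1,\Lambda S_2\}$. At the start, $S\le2$. By Lemma \ref{L1}, the sizes after an iteration are at most $S_2$ and $S_1/\Lambda^2$ in step (2), and at most $2S_1/\Lambda^2$ and $S_1/\Lambda^2$ in step (3). In either case one size is at most $S/\Lambda$ and the other is at most $S/\Lambda^2$. Thus each iteration divides $S$ by at least $\Lambda$, and at the end $S\le2\Lambda^{2-n}$.

Lemma \ref{L3} and (\ref{gap}) give $f^*\ge Y-S/4-16\de$ and $f(P)\le Y+\de$. This proves (\ref{lip}). \hfill$\Box$

\section{Line search for general convex functions}\label{S:gen}

We first remove the Lipschitz condition at a logarithmic cost. For an interval $J$, we write $\osc_Jf:=\max_Jf-\min_Jf$.

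\begin{lemma}\label{L4}
Let $f$ be continuous and convex on a closed interval $J$, and let $k\ge1$ be an integer. With at most $0.99k+28$ evaluations, and without knowing $\osc_Jf$, one can find $\hat x\in J$ with
$$
f(\hat x)\le\min_Jf+2^{2-k}\osc_Jf+27\de.
$$
\end{lemma}

{\bf Proof:} We may take $J=[0,1]$. Write $R:=\osc_Jf$. Put $t_j:=2^{j-1}$ for $j\le0$ and $t_j:=1-2^{-j-1}$ for $j\ge0$. Call an index $j\in[-k,k-1]$ {\it rising} if
$$
y(t_{j+1})-y(t_j)>2\de\quad(j<0),\qquad\quad y(t_{j+1})-y(t_j)\ge-2\de\quad(j\ge0).
$$
We have $t_{j+1}-t_j=t_j$ for $j<0$ and $t_{j+1}-t_j=1-t_{j+1}$ for $j\ge0$. Convexity therefore gives
\begin{equation}\label{rise}
\begin{array}{ll}
f\ge f(t_{j+1})-4\de\ \mbox{ on }[t_{j+1},1],&\mbox{if $j$ is rising},\\
f\ge f(t_j)-4\de\ \mbox{ on }[0,t_j],&\mbox{if $j$ is not rising}.
\end{array}
\end{equation}
We declare that $-k-1$ is not rising and that $k$ is rising. For these two indices, (\ref{rise}) holds with $2^{-k-2}R$ in place of $4\de$. This is because $f(t)\le f(u)+tR$ for $0\le u\le t<1$, and symmetrically at the right end.

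Binary search finds an index $j$ which is rising while $j-1$ is not. It uses at most $2\lceil\log_2(2k+1)\rceil$ evaluations. For $I:=[t_{j-1},t_{j+1}]$ we then have
$$
\min_If\le\min_Jf+2^{-k-2}R+4\de .
$$

The slopes of $f$ on $I$ lie between the slopes of its chords over $[t_{j-2},t_{j-1}]$ and $[t_{j+1},t_{j+2}]$. With four more evaluations, we compute the larger of the numbers $(|y(u)-y(u')|+2\de)/(u'-u)$ for these two intervals $[u,u']$. This number $L$ is a Lipschitz constant for $f$ on $I$. The lengths of adjacent intervals of the grid differ by a factor of at most $2$, and so $L|I|\le6(R+4\de)$.

If $L=0$, any point of $I$ will do. Otherwise we rescale and apply Theorem \ref{T2} (i) on $I$, with $\lceil0.986k\rceil+2$ evaluations. Since $2.02^{0.986}>2$, the error on $I$ is at most $3\cdot2^{-k}(R+4\de)+17\de$. The two errors add up to at most $2^{2-k}R+27\de$.

The number of evaluations is at most $0.986k+2\log_2(2k+1)+9$. It remains to note that $2\log_2(2k+1)-0.004k<19$, the maximum of the left side being attained at $2k+1=1000/\ln2$. \hfill$\Box$

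\vskip .1in
A function with $V(f)\le1$ may still be arbitrarily steep on one side of its minimizer. We search for this steep part by bisection, comparing each new value with that at the best point $a$. The difficulty is that the minimizer may lie behind $a$, in which case the queries in front of $a$ are wasted. Because the coefficient $0.99$ in Lemma \ref{L4} is less than $1$, we can afford to waste one percent of the remaining queries before looking back. The cost of looking back is absorbed by making the bisection slightly uneven.

To this end, put $p(m):=\lfloor0.99m\rfloor-9$ and define
$$
W_m:=2^m,\quad m\le0,\qquad\qquad W_m:=\sum_{j=p(m)}^{m-1}W_j,\quad m\ge1.
$$
These numbers take the place of the Fibonacci numbers.

\begin{lemma}\label{L5}
For all $m$ we have $\frac34\,2^m\le W_m\le2^m$.
\end{lemma}

{\bf Proof:} The upper bound follows by induction. For $m\ge1$ we have $W_m\ge2W_{m-1}-W_{p(m-1)}$. For $m=1$ this is an equality, and for $m\ge2$ it follows from $p(m)\le p(m-1)+1$. Dividing by $2^m$ and summing, we obtain
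$$
2^{-m}W_m\ge1-\sum_{j\ge0}2^{p(j)-j-1}\ge1-2^{-10}\sum_{j\ge0}2^{-j/100}>1-\frac{145}{1024}>\frac34 .
$$
\hfill$\Box$

In the following algorithm, to {\it finish on $J$ with order $m$} means to apply Lemma \ref{L4} on $J$ with $k=m$ and to output the resulting point.

\vskip .1in\noindent
{\bf Guarded Bisection with error $\de$ (GB($\de$)).} Put $M:=n+4$ and $\eta:=1/(4W_M)$. Evaluate $f$ at $0,\frac14,\frac12,\frac34,1$. Let $a$ be a point of this grid with the smallest $y$, and let $l$ have the smallest $y$ among the neighbors of $a$. After a reflection we may assume that $l<a$. If $a=1$, put $b:=1$ and finish on $[l,a]$ with order $M$. Otherwise put $b:=a+1/4$ and begin a stage of order $M$.

A stage of order $m\le0$ outputs $a$. A stage of order $m\ge1$ proceeds as follows.

(1) For $j=m-1,m-2,\dots,p(m)+1$, evaluate $f$ at $x:=b-\eta W_j$.
\begin{itemize}
\item If $y(x)>y(a)+2\de$, put $b:=x$ and pass to the next $j$.
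\item If $y(x)<y(a)-2\de$, replace $(l,a)$ by $(a,x)$ and begin a new stage of order $j$.
\item Otherwise finish on $[l,x]$ with order $m$.
\end{itemize}

(2) If all $j$ have been exhausted, evaluate $f$ at $x:=a-\eta W_{p(m)}$. If $y(x)>y(a)+2\de$, put $l:=x$ and begin a new stage of order $p(m)$. Otherwise finish on $[l,a]$ with order $m$.

\vskip .1in\noindent
{\bf Proof of Theorem \ref{T1} (i):} We analyze the GB($\de$). Let $l_0,b_0$ be the initial values of $l,b$. Let $f_*$ be the minimum of $f$ on $[l_0,b_0]$, attained at $x_*$. Put $U:=V(f)+4\de$.

\noindent
{\bf Claim 1:} {\it $f_*\le f^*+6\de$ and $f(l_0)\le f_*+U$.}

For the initial point $a$ we have $f(a)\le f(l_0)+2\de$ and $l_0\le3(a-l_0)$. By convexity, $f\ge f(l_0)-6\de$ on $[0,l_0]$. The same argument applies on $[b_0,1]$, and the first inequality follows.

An optimal interval in (\ref{V}) contains at least two grid points. Hence $f(a)\le f^*+V(f)+2\de$, and $f\le f^*+V(f)$ at some grid point other than $a$. By convexity, $f\le f^*+V(f)+2\de$ at the neighbor of $a$ in the direction of that point. The choice of $l_0$ now gives $f(l_0)\le f^*+U\le f_*+U$.

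\noindent
{\bf Claim 2:} {\it We always have $x_*\in[l,b]\subset[l_0,b_0]$ and $f(a)\le f(l)+2\de$. At the beginning of a stage of order $m$,}
\begin{equation}\label{inv}
b-a=\eta W_m,\qquad\eta W_{m-1}\le a-l\le\eta2^m .
\end{equation}

These statements hold initially, since $W_m$ is increasing by Lemma \ref{L5}. At the query with index $j$ in step (1),
\begin{equation}\label{xa}
x-a=\eta\sum_{i=p(m)}^{j-1}W_i\in[\eta W_{j-1},\,\eta2^j].
\end{equation}
In step (2) we have $a-x=b-a=\eta W_{p(m)}$, and so $x>l$. Thus (\ref{inv}) passes to the next stage. The points $l,a,b$ change only when $|y(x)-y(a)|>2\de$, and then $f(x)-f(a)$ has the same sign as $y(x)-y(a)$. This and convexity preserve the other statements of the claim.

Next we show that in a stage of order $m$,
\begin{equation}\label{fl}
f(l)-f_*\le3U2^{m-M}.
\end{equation}
This is trivial if $x_*=l$. Otherwise, convexity and Claim 1 give
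$$
f(l)-f_*\le\frac{x_*-l}{x_*-l_0}\,U\le\frac{b-l}{b-l_0}\,U\le4(b-l)U.
$$
Here we used that $a$ never decreases, so that $b-l_0\ge1/4$. Since $b-l\le2^{m+1}\eta$ and $\eta\le2^{-M}/3$, we obtain (\ref{fl}).

If a stage of order $m\le0$ is reached, then by (\ref{fl}) and the two claims its output has error at most $3U2^{-M}+8\de$. This implies (\ref{main}).

Suppose instead that the algorithm finishes on $J$ with order $m\ge1$. We show that
\begin{equation}\label{J}
\min_Jf\le f_*+12\de,\qquad\osc_Jf\le3U2^{m-M}+6\de .
\end{equation}
In step (1) we have $|f(x)-f(a)|\le4\de$, and $b-x\le3(x-a)$ by (\ref{xa}) and Lemma \ref{L5}. Hence $f\ge f(x)-12\de$ on $[x,b]$, and $\max_Jf\le f(l)+6\de$. In step (2) we have $f(x)\le f(a)+4\de$ and $b-a=a-x$. Hence $f\ge f(a)-4\de$ on $[a,b]$, and $\max_Jf\le f(l)+2\de$. In both cases (\ref{J}) follows from Claim 2 and (\ref{fl}). If initially $a=1$, then $J=[l_0,b_0]$ and (\ref{J}) follows from Claim 1.

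By Lemma \ref{L4}, Claim 1 and (\ref{J}),
$$
f(\hat x)-f^*\le18\de+2^{2-m}(3U2^{m-M}+6\de)+27\de\le\tfrac34\,2^{-n}U+57\de\le2^{-n}V(f)+60\de .
$$

It remains to count the evaluations. The passage from a stage of order $m$ to one of order $m'$ uses exactly $m-m'$ evaluations, and all orders are at least $-9$. A run which reaches a stage of order $m\le0$ therefore makes at most $M+14$ evaluations. A run which finishes with order $m\ge1$ makes at most
$$
5+(M-p(m))+(0.99m+28)\le M+43=n+47
$$
evaluations. \hfill$\Box$

\vskip .1in\noindent
{\bf Proof of the upper bound in Corollary \ref{C1}:} If the inequality $f(2^{j+1})\ge f(2^j)$ holds for an integer $j$, then by convexity it holds for all larger integers. It fails when $2^{j+1}\le x^*$ and holds when $2^j\ge x^*$. Thus the least $j$ for which it holds satisfies $2^{j-1}<x^*<2^{j+1}$. Doubling followed by binary search finds this $j$ with $O(\log(2+|j|))$ evaluations.

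Since $f(2^j)<f(2^{j-1})\le f(0)$, we have $f\le f(0)$ on the left half of $[0,2^{j+1}]$. The function $g(t):=f(2^{j+1}t)$ on $[0,1]$ therefore has minimum $f^*$ and satisfies $V(g)\le f(0)-f^*$. We apply Theorem \ref{T1} (i) to $g$, with $n=\lceil\log_2(1/\e)\rceil$. \hfill$\Box$

\section{Lower bounds}\label{S:low}

The first lower bound is a reduction to binary search.

\vskip .1in\noindent
{\bf Proof of Theorem \ref{T1} (ii) and of the lower bound in Corollary \ref{C1}:} Put $N:=2^{n+3}$. For an integer $k$ with $N/2\le k<N$, let $H_k$ be the piecewise linear function on $[0,\infty)$ with nodes $j/N$ and values
$$
H_k(j/N)=0,\quad j\le k,\qquad\qquad H_k(j/N)=2^j,\quad j>k.
$$
Its nonzero increments are $2^{k+1},2^{k+1},2^{k+2},\dots$, so it is convex. The function $f_k(x):=H_k(x)-x$ has the minimizer $k/N\in[1/2,1)$. It satisfies
$$
V(f_k)\le1/2,\qquad f_k(0)-f_k^*\le1,\qquad f_k(x)-f_k^*\ge|x-k/N| .
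$$

Consider a query at $x\in[j/N,(j+1)/N)$. The value and the right derivative of $f_k$ at $x$ are the same for all $k>j$. They are also the same for all $k<j$. By induction on $n$, a deterministic algorithm with $n$ queries receives at most $2^{n+1}-1$ different sequences of answers on this family. It therefore has at most that many outputs.

An output has error less than $1/(2N)$ for at most one $k$, and there are $2^{n+2}$ values of $k$. The average of the error over $k$ is thus at least $1/(4N)=2^{-n-5}$. Averaging over the random choices extends this bound to randomized algorithms. Since $f_k(0)-f_k^*\le1$, it also gives the lower bound in Corollary \ref{C1}.

Finally, the two functions $\pm\de(2x-1)$ have $V=\de$, and both are consistent with the answers $y\equiv0$. At each point of $[0,1]$ their errors add up to $2\de$. This gives the lower bound $\de$. \hfill$\Box$

\vskip .1in\noindent
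{\bf Proof of Theorem \ref{T2} (ii):} We count the output as query number $n+1$ and construct $f$ while answering the queries. At each moment, $f$ has been fixed outside an open interval and has the same value at its two end points. We also keep a decreasing line through the graph at the left end point and an increasing line through the graph at the right end point. Every continuous convex completion on the interval which lies above these lines will belong to $F$. The {\it depth} is the vertical distance from the common value at the end points to the intersection of the lines. We start with $f(0)=f(1)=0$ and slopes $-1$ and $1$, so that the depth is $1/2$.

A query outside the interval is answered by the part of $f$ already fixed. Consider a query inside it. We rescale so that the interval is $(0,1)$, the values at its end points are $0$, and the depth is $1$. The lines are then $-x/p$ and $-(1-x)/q$, where $p,q>0$ and $p+q=1$. By symmetry we may assume that the query is at $t\le1/2$.

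Suppose that we answer $f(t)=-h$, where $h>0$ satisfies
$$
u:=t+hq\le1,\qquad v:=t-hp\ge0 .
$$
There are two ways to continue.

{\bf A.} Let $f$ be linear on $[0,t]$ and follow the right line on $[1-hq,1]$. The new interval is $(t,1-hq)$, the slopes are $-h/t$ and $1/q$, and the depth is $h(1-u)/u$.

{\bf B.} Let $f$ be linear on $[t,1]$ and follow the left line on $[0,hp]$. The new interval is $(hp,t)$, the slopes are $-1/p$ and $h/(1-t)$, and the depth is $hv/(1-v)$.

With $h=t$, option {\bf A} has depth $1/(2-p)-t$. If this is at least $2/7$, we take that option. Otherwise $t>1/(2-p)-2/7$. Since $t\le1/2$, this implies $p<8/11$. Using $1/(2-p)+(2-p)/3\ge2/\sqrt3$, we also get
$$
t-\frac p3>\frac2{\sqrt3}-\frac23-\frac27>\frac15 .
$$
If $t\le0.45$, we take $h=1/3$, so that $u<4/5$ and $v>1/5$. If $t>0.45$, we take $h=1/4$, so that $u\le3/4$ and $v>1/4$. In both cases each of the two options has depth at least $1/12>(2/7)^2$. We wait for the next query, if there is one, and choose an option whose interval does not contain it. In this way two queries are answered.

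After all $n+1$ queries the depth is at least $\frac12(2/7)^{n+2}$, and the open interval contains no queried point. We complete $f$ by the maximum of the two lines. The error at every queried point, and in particular at the output, is then at least the depth. \hfill$\Box$

\end{document}
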